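# Whether Interaction Improves Privacy Between Two Agents Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two agents observe a correlated memoryless source and exchange messages to meet a distortion constraint on their public data, while limiting the mutual information leaked about their private features. Moraffah and Sankar introduced this model and asked when interaction lowers the sum leakage below that of one-shot sharing. This paper shows that no algorithm answers the question. From any Turing machine we construct a finite source with rational probabilities and a 0–1 distortion measure for which, at vanishing distortion, the optimal one-shot leakage is an explicit number $\lambda>1$ of bits per letter. If the machine halts, two rounds reduce both leakage rates to zero. If it does not, the optimal sum leakage remains exactly $\lambda$, however many rounds are allowed. Consequently, for each $K\ge2$, no algorithm given the source and the distortion measure approximates the $K$-round sum leakage to within any fixed additive constant, and there is no finite-letter formula with computable cardinality bounds. In particular, the single-letter region previously stated for this model is in general only an inner bound. The proof combines the undecidability theorem of Bowen, Chapman and Vidick with a coupling inequality for one agent's posterior on the other's data.

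**Index Terms**—Interactive privacy mechanism, leakage-distortion tradeoff, one-shot optimality, undecidability.

## I. Introduction

Suppose that two operators of a shared system hold correlated measurements, and that one must give the other a useful description of its data without exposing certain features. The holder can simply release a sanitized version. Alternatively, the receiver can speak first, so that the release is adapted to what it already knows. This may protect the holder better, but it puts the receiver's own private features at risk. Before designing an interactive mechanism, the operators would like to know whether it can gain anything.

Moraffah and Sankar [1] formalized this question for memoryless sources, with utility measured by distortion and leakage by mutual information. They stated a single-letter characterization of the $K$-round tradeoff, gave sources for which interaction helps, and derived a concavity test for when it does. Their model has two terminals, no eavesdropper and no rate constraints, so one would expect the question to be settled by a finite calculation.

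We show that it cannot be. It is undecidable even under the promise that interaction either removes all leakage or removes none.

### A. Related Work

Single-letter utility-privacy tradeoffs for one-way disclosure go back to Yamamoto [2] and Sankar *et al.* [3]. The log-loss version is the privacy funnel [4], a finite optimization problem that Bruno and Vaccaro [5] recently proved NP-hard.

When the private and public data coincide, the problem of [1] reduces to Kaspi's two-way source coding problem [6]. Ma and Ishwar [7] characterized the infinite-round limit of that problem, and the test in [1] follows their method. The closely related information complexity of a function is computable [8]. In our sources each private feature is a deterministic function of its owner's public data, so even this departure from Kaspi's setting destroys computability.

Undecidability is known for network coding [9] and for membership in the closed entropic cone [10]. Strengthening MIP\*=RE [11], Bowen, Chapman and Vidick [12] obtained undecidable games whose perfect strategies consist of signed permutations; see also [13]. We use their theorem as a black box.

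The closest work in method is that of Xiao [14], who derives the uncomputability of quantum capacity from [12], [13]. There, as here, the letters of a block serve as the points of a finite action, and a signed permutation is recovered from a near-optimal input. Wydaeghe [15] proves uncomputability for Gaussian networks and reviews recent results for discrete relay and interference channels. These results concern transmission rates and do not address the value of interaction for privacy.

We also borrow three techniques. Our mechanism uses Beaver's conversion of precomputed oblivious transfers [16]. Our converse applies the Friedgut–Kalai–Naor (FKN) theorem [17] to negatively correlated inputs, as Kalai [18] does. The encoding of products in Appendix A resembles the Dowling geometries used in [10].

### B. Our Contributions

Section II states the main theorem and its consequences. Section III associates a source with each Turing machine. Section IV determines the one-shot and interactive leakages of that source exactly.

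A gap between the halting and non-halting cases would prove only that the leakage is hard to compute. To show that interaction is *useless* in the non-halting case, we must also exclude mechanisms that gain on an arbitrarily small, adaptively chosen fraction of the letters. Our converse is linear in that fraction and is uniform in the blocklength and the number of rounds.

The alphabets and the distortion measure depend on the machine. We make no claim about fixed alphabets or about log-loss distortion.

*Notation*: Logarithms are binary, $h_2$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. Boldface denotes a length-$n$ sequence. A subscript $J\subseteq[n]$ restricts a sequence to $J$, and $\bar J=[n]\setminus J$. We write $\|A\|_0$ for the number of nonzero entries of a matrix. A *signed permutation matrix* has exactly one nonzero entry, equal to $\pm1$, in each row and column.

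## II. System Model and Main Result

A *source* is a rational distribution of $(X_1,Y_1,X_2,Y_2)$ on finite alphabets, from which $n$ letters are drawn independently. Agents A and B have public data $\mathbf X_1,\mathbf X_2$ and private features $\mathbf Y_1,\mathbf Y_2$, respectively.

In a $K$-round mechanism the agents alternately send finite-valued messages $U_1,\dots,U_K$. Each message is a random function of the sender's public data and the earlier messages. Write $M=(U_1,\dots,U_K)$, and define the views
$$V_A=(M,\mathbf X_1),\qquad V_B=(M,\mathbf X_2).$$
Agent B computes a reconstruction $\hat{\mathbf X}_1$ from $V_B$. The model of [1] also allows a distortion constraint at A, which we take to be trivial. The *distortion* and the *sum leakage* are
$$\frac1n\sum_{i=1}^n\mathbb E\,d_1(X_{1i},\hat X_{1i})\qquad\text{and}\qquad\frac1n\big[I(\mathbf Y_1;V_B)+I(\mathbf Y_2;V_A)\big].$$

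Take the infimum of the sum leakage over all blocklengths and all $K$-round mechanisms initiated by A with distortion at most $D+\epsilon$. Its limit as $\epsilon\downarrow0$ is $L^A_{\mathrm{sum},K}(D)$. Define $L^B_{\mathrm{sum},K}(D)$ likewise, and let $L_{\mathrm{sum},\infty}(D)$ be their common limit as $K\to\infty$. Since a mechanism can be repeated on consecutive blocks, these agree with the asymptotic operational definitions of [1]. The one-shot leakage is $L^A_{\mathrm{sum},1}(D)$, because a simultaneous message from B cannot improve B's reconstruction.

**Theorem 1.** *There is an algorithm that, given a Turing machine $\mathcal M$, outputs a source in which $Y_j$ is a function of $X_j$ for $j=1,2$, a $\{0,1\}$-valued distortion measure $d_1$, and an integer $q\ge2$. With $\lambda=q\log\frac q{q-1}>1$, the following hold.*

1. *$L^A_{\mathrm{sum},1}(0)=\lambda$, and a memoryless mechanism attains this value.*
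2. *If $\mathcal M$ halts, then $L^B_{\mathrm{sum},2}(0)=0$.*
3. *If $\mathcal M$ does not halt, then $L_{\mathrm{sum},\infty}(0)=\lambda$.*

The proof occupies Sections III and IV.

**Corollary 1.** *Given a source and a distortion measure, it is undecidable whether $L_{\mathrm{sum},\infty}(0)<L^A_{\mathrm{sum},1}(0)$, and whether $L_{\mathrm{sum},\infty}(0)=0$. No algorithm approximates $L_{\mathrm{sum},\infty}(0)$ to within any fixed additive constant. The same statements hold with $L^B_{\mathrm{sum},K}$ for any fixed $K\ge2$, or $L^A_{\mathrm{sum},K}$ for any fixed $K\ge3$, in place of $L_{\mathrm{sum},\infty}$.*

*Proof:* Messages may be empty, so each of these quantities is $0$ if $\mathcal M$ halts and $\lambda$ otherwise. To enlarge the gap, group $k$ letters into one, with the maximum of their distortions as the new distortion. This multiplies every optimal leakage at $D=0$ by $k$. ∎

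Call a characterization a *finite-letter formula* if it expresses the leakage as the minimum of a rational linear combination of entropies over a compact set of distributions on a finite alphabet. We require the set to be semialgebraic over $\mathbb Q$, and all these data to be computable from the instance. This covers any computable number of letters and auxiliary variables, with computable cardinality bounds, Markov constraints and distortion constraints.

**Corollary 2.** *None of the interactive leakages in Corollary 1 has a finite-letter formula valid for all sources and distortion measures.*

*Proof:* Tarski's procedure decides which cubes of a rational grid meet the feasible set, and entropy has a computable modulus of continuity. The minimum could therefore be approximated to any precision. ∎

*Remark 1:* Corollary 2 contradicts the converse part of [1, Theorem 1]. That argument replaces the block messages by their $i$-th coordinates. This need not preserve the Markov chains or the distortion, since encoders and decoders see whole blocks. The formula in [1] remains achievable, and the concavity test there should be read as a test for memoryless mechanisms.

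### A. Coding Across Letters Reduces Leakage: Illustration

A small example confirms Remark 1 directly and introduces the construction. Both agents see a fair bit $T$. Agent A also holds fair bits $F^0,F^1,R^0,R^1$, and B holds a fair bit $S$ together with $R^S$. The six fair bits are independent. If $T=0$, the private features are constant and any reconstruction is accepted. If $T=1$, then
$$Y_1=(F^0\oplus F^1,\;R^0\oplus R^1),\qquad Y_2=S,$$
and B must output $(b,F^b,R^b)$ for some $b$ of its choice.

Pair each letter $i$ having $T=1$ with a letter $i'$ having $T=0$. Agent B sends $e=S_i\oplus S_{i'}$, and A returns $F_i^b\oplus R_{i'}^{b\oplus e}$ for $b=0,1$. Then B learns $F_i^{S_i}$, and neither agent learns anything new about the other's private feature. Agent A reveals the unpaired letters, which number $O(\sqrt n)$ on average. The sum leakage thus tends to its initial value $I(Y_1;X_2)+I(Y_2;X_1)$.

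No single-letter variable $U$ achieves this. Suppose that $I(Y_1;U|X_2)=I(Y_2;U|X_1)=0$ at zero distortion, and condition on $T=1$. The first equality forces $b=S$. By the second, each possible value of $(X_1,U)$ occurs with both values of $S$. Hence $F^s$ is a function of $(U,R^s)$ for both $s$. This gives $H(Y_1|U,X_2,T=1)\le1$, whereas the first equality requires the value $2$.

## III. A Source for Each Turing Machine

In the example, B matches what it needs in one letter with what it knows in another. We now design a source in which the necessary matchings must solve a system of matrix equations.

### A. Matrix Equations

Fix integers $\gamma_t^{jk}$ for $t\in[m]$ and $1\le j<k\le3$. For a family $P=(P_t^j)_{t\in[m],j\in[3]}$ of signed permutation matrices of a common order $N$, put
$$A^{jk}(P)=\sum_{t=1}^m\gamma_t^{jk}(P_t^j)^{\mathsf T}P_t^k,\qquad \operatorname{def}(P)=\sum_{j<k}\|A^{jk}(P)\|_0 .$$

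**Lemma 1.** *From $\mathcal M$ one can compute $m$, $\gamma$ and a rational $\epsilon_0\in(0,1]$ with the following properties. If $\mathcal M$ halts, some $P$ has $\operatorname{def}(P)=0$. Otherwise every $P$, of every order $N$, has $\operatorname{def}(P)\ge\epsilon_0N$.*

The proof is in Appendix A.

### B. States and Selectors

A *state* is an array $s=(s_t^j)\in\mathcal S=\{\pm1\}^{\{0,\dots,m\}\times[3]}$. Its row $s_0$ will be B's private feature.

Number the pairs $(t,j)\in[m]\times[3]$ by distinct integers $a(t,j)\in\{0,\dots,3m-1\}$, and set
$$u_t^j=(3m+1)^{3m}+(3m+1)^{a(t,j)},\qquad u^j=\sum_{t=1}^m u_t^j .$$
These weights have a *unique-sum property*: a multiset of them with sum $u^j$ consists of $u_1^j,\dots,u_m^j$, once each. Indeed, such a multiset has at most $m$ elements, so adding them in base $3m+1$ produces no carries.

A *selector* is a function $\phi:\mathcal S\to\{0,1\}$. Given a positive integer $W$, we use the following selectors and signed multiplicities, where $t\in[m]$ and $a,b\in\{\pm1\}$.

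| Selector $\phi$ | Multiplicity $w(\phi)$ |
|---|---|
| $1[s_0^j=1]$ | $Wu^j$ |
| $1[s_t^j=1]$ | $-Wu_t^j$ |
| $1[(s_t^j,s_t^k)=(a,b)]$, for $j<k$ | $ab\,\gamma_t^{jk}$ |

Define $\Phi(s,s')=\sum_\phi w(\phi)\,1[\phi(s)\ne\phi(s')]$. With $\delta=(s-s')/2$, we have
$$\Phi(s,s')=W\sum_j\Big[u^j(\delta_0^j)^2-\sum_{t=1}^m u_t^j(\delta_t^j)^2\Big]+2\sum_{t=1}^m\sum_{j<k}\gamma_t^{jk}\delta_t^j\delta_t^k. \tag{1}$$
For the last term, note that the four selectors attached to $(t,j,k)$ contribute $2\gamma_t^{jk}s_t^js_t^k$ if both coordinates change, and zero otherwise.

**Lemma 2.** *From $m,\gamma,\epsilon_0$ one can compute $W$ and rationals $c\in(0,1]$ and $C_*>0$ such that the following holds if $\mathcal M$ does not halt. For every $N$ and every random $(S_1,\dots,S_N)\in\mathcal S^N$, there is a jointly distributed $(S_1',\dots,S_N')$ with the same law and with*
$$\mathbb E\sum_{i=1}^N\Phi(S_i,S_i')\ge cN-C_*\big[3N-H(S_{1,0},\dots,S_{N,0})\big].$$

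Here $S_{i,0}$ is row $0$ of $S_i$. The proof is in Appendix B. We use these values of $W,c,C_*$ whether or not $\mathcal M$ halts.

### C. The Source and the Distortion Measure

A *slot* is a pair of bits $(x^0,x^1)$ with an associated selector $\phi$. Its *parity* is $x^0\oplus x^1$, and state $s$ *selects* its bit $x^{\phi(s)}$. Let $\ell=\lceil(3m+6)/c\rceil$. Each letter has three kinds of slots:

- *File slots:* $\ell w(\phi)$ for each $\phi$ with $w(\phi)>0$. Let $n_F$ be their total number.
- *Key slots:* $\ell|w(\phi)|$ for each $\phi$ with $w(\phi)<0$.
- *Tag slots:* $2n_F$ for each selector $1[s_t^j=1]$, where $0\le t\le m$ and $j\in[3]$.

Let $F$ denote the contents of the file slots. Let $R$ denote the contents of the key and tag slots, and let $n_R$ be the number of these slots. Write $F[s]$ and $R[s]$ for the bits selected by $s$.

Each letter also has a *marker* $G$ of
$$\kappa=2n_R(\ell+n_R)+2$$
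bits. Let $Z$ be the string consisting of $G$ and the parities of all file and tag slots, and let $n_Z$ be its length. Finally, each letter has a *mask* $O\in\{0,1\}^{n_Z}$ and a symbol $Q\in[q]$, where $q$ is chosen so large that
$$\theta:=\log\frac q{q-1}\le\frac1{\max\{3,\ell C_*\}}. \tag{2}$$

Take $F,R,G,O,Q$ and a state $S$ independent and uniform, and define
$$X_1=(F,R,G,O,Q),\quad Y_1=(Z\oplus O,\;Q),\quad X_2=(S,R[S]),\quad Y_2=S_0 .$$

A reconstruction is of one of two types:

- A *bulk* reconstruction claims values for $(F,R,G)$, and names an element of $[q]$ that it claims differs from $Q$.
- A *selective* reconstruction names a state $\sigma$, and claims values for $F[\sigma]$, $R[\sigma]$ and $O$.

The distortion is $0$ if all the claims are true, and $1$ otherwise. It depends only on $X_1$ and the reconstruction.

The *bulk mechanism* is memoryless and has one round. Agent A sends $(F,R,G)$ and a uniform element of $[q]\setminus\{Q\}$. The distortion is zero. The mask hides $Z\oplus O$, and $S$ is independent of $X_1$, so the sum leakage is $\theta$.

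## IV. When Does Interaction Help?

### A. Two Rounds Remove the Leakage if the Machine Halts

**Theorem 2.** *If $\mathcal M$ halts, the source of Section III has two-round mechanisms, initiated by B, with zero distortion and with sum leakage tending to zero.*

*Proof:* Take $P$ with $\operatorname{def}(P)=0$. Replace $P_t^j$ by $P_t^j\otimes\mathsf C^t$, where $\mathsf C$ is the cyclic shift of order $m+1$. This preserves the equations $A^{jk}=0$. Let $N$ be the new order, and put $P_0^j=I$.

For independent uniform vectors $y^1,y^2,y^3\in\{\pm1\}^N$, define a *block* of $N$ states by
$$s_{i,t}^j=(P_t^jy^j)_i. \tag{3}$$
Because of the shifts, the entries of each $s_i$ are distinct coordinates of $y$, up to sign. Thus each $s_i$ is uniform on $\mathcal S$.

*Matching files to keys.* Under (3), the selector of each slot in a block becomes a function of $y$. Up to complementation, $1[y_i^j=1]$ selects $\ell Wu^j$ file slots and $\ell W\sum_tu_t^j$ key slots. These numbers are equal. For the function $1[(y_v^j,y_{v'}^k)=(a,b)]$, the number of file slots minus the number of key slots is
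$$\ell ab\sum_{t,i}\gamma_t^{jk}(P_t^j)_{iv}(P_t^k)_{iv'}=\ell ab\,A^{jk}_{vv'}=0 .$$
Hence there is a fixed bijection between the file slots and the key slots of a block under which matched selectors agree for every $y$, after the two bits of some key slots are swapped.

*Round 1.* Let $N$ divide $n$. Agent B privately draws $n/N$ independent blocks, forming $\tilde{\mathbf S}$. It then chooses a permutation $\pi$ of $[n]$ uniformly among those minimizing $|\{i:S_{\pi(i)}\ne\tilde S_i\}|$. Let $\mathcal B$ be the set of blocks that contain a mismatch. Agent B sends $U_1=(\pi,\mathcal B)$.

In both $\mathbf S$ and $\tilde{\mathbf S}$, the number of occurrences of each state has mean $n/|\mathcal S|$ and variance $O(n)$. Therefore $\mathbb E|\mathcal B|=O(\sqrt n)$ and $H(\mathcal B)=O(\sqrt n\log n)$.

*Round 2.* Agent A arranges its letters according to $\pi$. On blocks in $\mathcal B$ it runs the bulk mechanism. On every other block it sends the masks, and the bitwise XOR of each file slot with its matched key slot. Agent B knows the selected key bits, so it recovers the selected file bits. It outputs a correct selective reconstruction with $\sigma$ equal to its true state.

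*Leakage of A.* Condition on $(\mathbf S,U_1)$, which is independent of $\mathbf X_1$. Outside $\mathcal B$, each unselected file bit is padded by its own unselected key bit. That key bit appears neither in $\mathbf Y_1$ nor elsewhere in B's view. The unselected tag bits, the markers and the symbols $Q$ are not used. Thus $\mathbf Y_1$ remains uniform outside $\mathcal B$ given $V_B$, and $I(\mathbf Y_1;V_B)=O(\sqrt n)$.

*Leakage of B.* We have $I(\mathbf Y_2;V_A)=I(\mathbf Y_2;U_1)$. Since $\mathbf S$ is exchangeable, $\pi$ is uniform given any value of $\tilde{\mathbf S}$, and so is independent of $\tilde{\mathbf S}$. The sequence $\tilde{\mathbf S}_0$ of its rows $0$ is uniform on $\{\pm1\}^{3n}$. Outside $\mathcal B$ it is determined by $(\mathbf Y_2,\pi)$. Hence
$$3n=H(\tilde{\mathbf S}_0|\pi)\le H(\mathcal B)+H(\mathbf Y_2|\pi,\mathcal B)+3N\,\mathbb E|\mathcal B|,$$
which gives $I(\mathbf Y_2;V_A)=O(\sqrt n\log n)$. ∎

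### B. No Number of Rounds Helps Otherwise

Fix a mechanism with any blocklength $n$, any number of rounds, and distortion at most $\epsilon\le1/4$. In this subsection, $o(n)$ denotes a term bounded in absolute value by $n\,g(\epsilon)$, where $g$ depends only on the source and $g(\epsilon)\to0$ as $\epsilon\to0$.

**Lemma 3.** *Let $J\subseteq[n]$ be a function of $V_A$, and put*
$$\Omega=(M,\;J,\;R_{\bar J},\;S_J,\;R_J[S_J]).$$
*Then $\mathbf X_1\leftrightarrow\Omega\leftrightarrow V_B$ is a Markov chain. In particular, so is $\mathbf X_1\leftrightarrow(M,\mathbf R)\leftrightarrow V_B$.*

*Proof:* Multiply the transition probabilities of each agent's messages. The probability of $(\mathbf x_1,\mathbf s)$ and a transcript $\mu$ is then proportional to
$$p_A(\mu,\mathbf x_1)\,p_B(\mu,\mathbf s,\mathbf r[\mathbf s]).$$
Fixing the value of $\Omega$ fixes $\mu$ and imposes one condition on $\mathbf x_1$ and a separate condition on $\mathbf s$. It also makes $\mathbf r[\mathbf s]$ a function of $\mathbf s$ alone. Thus $\mathbf X_1$ and $\mathbf S$ are independent given $\Omega$. Since $V_B$ is a function of $(\Omega,\mathbf S)$, the first claim follows. For the second, take $J=\emptyset$. ∎

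**Theorem 3.** *Suppose that $\mathcal M$ does not halt, or that the mechanism consists of one message from A. Then*
$$I(\mathbf Y_1;V_B)+I(\mathbf Y_2;V_A)\ge\theta n-o(n).$$

*Proof:* Let $\mathcal I$ be the set of letters that receive a selective reconstruction. Let $\mathcal E\subseteq\mathcal I$ be the set of those with $\sigma_i\ne S_i$. Both are functions of $V_B$.

Let $\Xi$ list the letters of distortion $1$, together with the values of $X_1$ there. Then
$$H(\Xi)\le n\big(h_2(\epsilon)+\epsilon\log|\mathcal X_1|\big)=o(n),$$
and $(V_B,\Xi)$ determines the true values of all the bits that B claims. Define
$$\Delta=n_Z\,\mathbb E|\mathcal I|-H(Z_{\mathcal I}|V_B)\ge0,\qquad \Delta_2=I(\mathbf Y_2;V_A).$$

Given $(V_B,\Xi)$, the masks on $\mathcal I$ are known, and each $Q_i$ outside $\mathcal I$ has at most $q-1$ possible values. Since $H(\mathbf Y_1)=n(n_Z+\log q)$, we obtain
$$I(\mathbf Y_1;V_B)\ge\theta\big(n-\mathbb E|\mathcal I|\big)+\Delta-o(n). \tag{4}$$
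It remains to prove $\Delta+\Delta_2\ge\theta\,\mathbb E|\mathcal I|-o(n)$. We will apply three times the inequality
$$\Delta\ge\big[n_Z\,\mathbb E|\mathcal I|-H(Z_{\mathcal I}|V_B,\Gamma)\big]-H(\Gamma|V_B), \tag{5}$$
which holds for every random variable $\Gamma$. The bracket is at least the expected number of coordinates of $Z_{\mathcal I}$ determined by $(V_B,\Gamma)$.

*Step 1: Naming a false state is costly.* Take $\Gamma=\Xi$. For each $i\in\mathcal E$, the strings $R_i[S_i]$ and $R_i[\sigma_i]$ determine at least $2n_F$ tag parities. Hence
$$2n_F\,\mathbb E|\mathcal E|\le\Delta+o(n). \tag{6}$$

*Step 2: Agent A nearly knows $\mathcal I$.* Define
$$J=\Big\{i:\ \max_g\Pr(G_i=g\mid M,\mathbf R)\le\tfrac12\Big\},$$
which is a function of $V_A$. By Lemma 3, these conditional probabilities are unchanged if we also condition on $V_B$. A bulk reconstruction at a letter of $J$ is therefore wrong with conditional probability at least $1/2$, so
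$$\mathbb E|J\setminus\mathcal I|\le2\epsilon n. \tag{7}$$

Now take $\Gamma=\mathbf R$ in (5). Outside $\mathcal I$, agent B claims all of $R$. Inside $\mathcal I$, it lacks at most one bit per slot. Thus $H(\mathbf R|V_B)\le n_R\mathbb E|\mathcal I|+o(n)$. For each value of $(V_B,\mathbf R)$ and each $i\notin J$, Fano's inequality bounds the conditional entropy of $G_i$ by $1+\kappa/2$. Therefore
$$(\kappa/2-1)\,\mathbb E|\mathcal I\setminus J|\le\Delta+n_R\,\mathbb E|\mathcal I|+o(n).$$
Dividing by $n_R$ and using the definition of $\kappa$ gives
$$(\ell+n_R)\,\mathbb E|\mathcal I\setminus J|\le\Delta+\mathbb E|\mathcal I|+o(n). \tag{8}$$

*Step 3: A second sequence of states.* We construct $S_J'$ such that $(V_A,S_J')$ has the same law as $(V_A,S_J)$ and
$$\mathbb E\sum_{i\in J}\Phi(S_i,S_i')\ge c\,\mathbb E|J|-C_*\Delta_2. \tag{9}$$

If $\mathcal M$ does not halt, apply Lemma 2 to the conditional law of $S_J$ given $V_A=v$, for each $v$. The bracket in that lemma is at most $3n-H(\mathbf Y_2|V_A=v)$, whose average is $\Delta_2$. This proves (9).

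If the only message is from A, then $\mathbf S$ is uniform and independent of $V_A$. Obtain $S_J'$ by negating row $0$ of each state. Then $\Phi(S_i,S_i')=W\sum_ju^j\ge c$, and (9) holds again.

*Step 4: Decoding under both sequences.* Let $\Omega$ be as in Lemma 3, and define $\Omega'$ in the same way with $S_J'$ in place of $S_J$. The pair $(V_B,\Xi)$ determines $F_i[S_i]$ for every $i\notin\mathcal E$. By Lemma 3,
$$H(F_J[S_J]\mid\Omega)=H(F_J[S_J]\mid\Omega,V_B)\le n_F\,\mathbb E|\mathcal E|+o(n). \tag{10}$$
The left side depends only on the law of $(V_A,S_J)$. The same bound therefore holds for $H(F_J[S_J']\mid\Omega')$.

Let $e_{\rm file}$, $e_{\rm key}$ and $e_{\rm tag}$ be the expected numbers of slots of each kind, in letters $i\in J$, whose selectors differ at $S_i$ and $S_i'$. By construction,
$$e_{\rm file}-e_{\rm key}=\ell\,\mathbb E\sum_{i\in J}\Phi(S_i,S_i'). \tag{11}$$

We bound $H(\Omega'|V_B)$ by the chain rule. Using (7),
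$$\begin{aligned}
H(J|V_B)&\le\mathbb E|\mathcal I|+n\,h_2(2\epsilon),\\
H(S_J'|J)&\le3(m+1)\,\mathbb E|\mathcal I|+o(n),\\
H(R_{\bar J}|V_B,J)&\le n_R\,\mathbb E|\mathcal I\setminus J|+o(n),\\
H(R_J[S_J']\mid V_B,J,S_J')&\le e_{\rm key}+e_{\rm tag}.
\end{aligned}$$
Take $\Gamma=(\Omega',F_J[S_J],F_J[S_J'])$. Since $(V_B,\Omega')$ determines $\Omega$, these four bounds and the two versions of (10) give
$$H(\Gamma|V_B)\le e_{\rm key}+e_{\rm tag}+(3m+4)\mathbb E|\mathcal I|+n_R\mathbb E|\mathcal I\setminus J|+2n_F\mathbb E|\mathcal E|+o(n).$$

On the other hand, $(V_B,\Gamma)$ determines both bits of every file or tag slot in $J$ whose selector differs at the two states. By (7), the bracket in (5) is at least $e_{\rm file}+e_{\rm tag}-o(n)$. The tag terms cancel. Using (9), (11), $c\le1$ and $|J|\ge|\mathcal I|-|\mathcal I\setminus J|$, we obtain
$$\Delta+\ell C_*\Delta_2\ge(\ell c-3m-4)\mathbb E|\mathcal I|-(\ell+n_R)\mathbb E|\mathcal I\setminus J|-2n_F\mathbb E|\mathcal E|-o(n).$$
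The first coefficient on the right is at least $2$. Substituting (6) and (8) yields
$$3\Delta+\ell C_*\Delta_2\ge\mathbb E|\mathcal I|-o(n).$$
By (2), $\Delta+\Delta_2\ge\theta\,\mathbb E|\mathcal I|-o(n)$. Together with (4), this proves the theorem. ∎

### C. Proof of Theorem 1

Every parameter in Section III is computable from $\mathcal M$. The bulk mechanism and Theorems 2 and 3 prove the three assertions with $\theta$ in place of $\lambda$. Now group $q$ letters into one, with the maximum of their distortions as the new distortion. The distortion of a mechanism changes by a factor between $1$ and $q$, so every optimal leakage at $D=0$ is multiplied by $q$. Finally, $\lambda=q\theta>\log e>1$. ∎

## V. Conclusion

We have shown that no algorithm decides, for all finite sources and distortion measures, whether interaction reduces leakage. This holds even when the only alternatives are zero leakage in two rounds and exact optimality of a memoryless one-shot mechanism. A complete computable test must therefore restrict the source, the distortion measure or the mechanisms. Three questions remain: whether undecidability persists on fixed alphabets, whether it holds for the interactive privacy funnel of [1], and whether the number of rounds needed to approach $L_{\mathrm{sum},\infty}$ has a computable bound.

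## Appendix A: Proof of Lemma 1

A *game* consists of a finite set of questions, an answer length $\Lambda_x$ for each question $x$, a distribution on pairs of questions, and a set of accepted answer pairs for each such pair. A *strategy* assigns to each $x$ a projective measurement $(\Pi_a^x)_{a\in\{\pm1\}^{\Lambda_x}}$ on a common space $\mathbb C^N$. On questions $(x,x')$, it answers $(a,b)$ with probability $\frac1N\operatorname{tr}(\Pi_a^x\Pi_b^{x'})$. We use the following part of [12, Theorems 1.1 and 2.31].

**Proposition 1** (Bowen, Chapman and Vidick). *From $\mathcal M$ one can compute a game with the following properties. If $\mathcal M$ does not halt, every strategy is accepted with probability at most $1/2$. If $\mathcal M$ halts, some strategy accepted with probability $1$ has the form*
$$\Pi_a^x=\prod_{i=1}^{\Lambda_x}\frac{I+a_iT_{x,i}}2,$$
*where, for each $x$, the $T_{x,i}$ are commuting signed permutation matrices with square $I$.*

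In this appendix, $C$ denotes constants computable from the game.

*Step 1: Polynomial relations.* Consider the following integer polynomials in noncommuting variables:
$$T_{x,i}^2-1,\qquad T_{x,i}T_{x,i'}-T_{x,i'}T_{x,i},\qquad \prod_i(1+a_iT_{x,i})\prod_i(1+b_iT_{x',i}).$$
We include the third whenever $(x,x')$ has positive probability and $(a,b)$ is rejected. If $\mathcal M$ halts, all these polynomials vanish at the matrices of Proposition 1, because $\operatorname{tr}(\Pi\Pi')=0$ implies $\Pi\Pi'=0$ for orthogonal projections.

Suppose that $\mathcal M$ does not halt. Take any signed permutation matrices $T$ of order $N$, and let $e=\sum_\rho\|\rho(T)\|_0$, summed over the listed polynomials. We claim that
$$e\ge N/C. \tag{12}$$

Fix $x$. Call a standard basis vector $\xi$ *regular* if the first two kinds of polynomial at $x$ annihilate $\mathsf w(T)\xi$ for every word $\mathsf w$ of length at most $\Lambda_x$ in the variables $T_{x,i}$. At most $Ce$ basis vectors are irregular. Consider the span of the vectors
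$$T_{x,1}^{k_1}\cdots T_{x,\Lambda_x}^{k_{\Lambda_x}}\xi,\qquad k_i\in\{0,1\},\quad \xi\text{ regular}.$$
This is a coordinate subspace. It is invariant under each $T_{x,i}$, since regularity permits the swaps and the cancellation that restore the displayed form. On it the $T_{x,i}$ are commuting involutions.

Replace these matrices by the identity on the complementary coordinate subspace, and do this for every $x$. This changes at most $Ce$ entries and produces a strategy. For every rejected answer pair on questions of positive probability, $\Pi_a^x\Pi_b^{x'}$ now has at most $Ce$ nonzero entries, each of modulus at most $1$. The rejection probability is thus at most $Ce/N$. It is also at least $1/2$, which proves (12).

*Step 2: Encoding products.* Let $\mathcal W$ be the set of words whose length is at most the largest degree of a listed polynomial, including the empty word $1$. Let $t$ range over the pairs $(\mathsf v,\mathsf w)$ with $\mathsf{vw}\in\mathcal W$, and let $m$ be the number of such pairs. Put $B_t^{jk}=(P_t^j)^{\mathsf T}P_t^k$, so that $B_t^{13}=B_t^{12}B_t^{23}$ identically. Impose the linear equations
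$$B^{12}_{\mathsf v,\mathsf w}=B^{12}_{\mathsf v,1},\qquad B^{23}_{\mathsf v,\mathsf w}=B^{23}_{1,\mathsf w},\qquad B^{13}_{\mathsf v,\mathsf w}=B^{13}_{\mathsf{vw},1},\qquad \sum_{\mathsf w}\rho_{\mathsf w}B^{13}_{\mathsf w,1}=0, \tag{13}$$
the last for each listed polynomial $\rho=\sum_{\mathsf w}\rho_{\mathsf w}\mathsf w$.

Each equation involves only one pair $(j,k)$. The entries of its residual are integers bounded in absolute value by a computable integer $b_0$. For each $(j,k)$, add its residuals after multiplying them by distinct powers of $2b_0+1$. This defines $\gamma^{jk}$. An entry of $A^{jk}$ vanishes exactly when that entry vanishes in all these residuals.

If $\mathcal M$ halts, then (13) is solved by
$$P^1_{\mathsf v,\mathsf w}=\mathsf v(T)^{\mathsf T},\qquad P^2_{\mathsf v,\mathsf w}=I,\qquad P^3_{\mathsf v,\mathsf w}=\mathsf w(T).$$

Conversely, take any $P$. Replacing $P_t^j$ by $P_t^j(P_{1,1}^j)^{\mathsf T}$ preserves $\operatorname{def}(P)$, so assume $B_{1,1}^{jk}=I$. Write $\approx$ for equality outside $C\operatorname{def}(P)$ entries. Multiplication by signed permutation matrices preserves this relation, and every equation in (13) holds with $\approx$.

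Put $T_{\mathsf w}=B^{13}_{\mathsf w,1}$. Since $B^{23}_{\mathsf v,1}\approx I$ and $B^{12}_{1,\mathsf w}\approx I$, we have
$$B^{12}_{\mathsf v,1}\approx T_{\mathsf v},\qquad B^{23}_{1,\mathsf w}\approx B^{13}_{1,\mathsf w}\approx T_{\mathsf w}.$$
It follows that
$$T_{\mathsf{vw}}\approx B^{12}_{\mathsf v,\mathsf w}B^{23}_{\mathsf v,\mathsf w}\approx T_{\mathsf v}T_{\mathsf w}.$$
Assign to each variable the matrix of its one-letter word. By induction, $T_{\mathsf w}\approx\mathsf w(T)$, and hence $\rho(T)\approx0$ for every listed $\rho$. Thus $e\le C\operatorname{def}(P)$. If $\mathcal M$ does not halt, (12) gives $\operatorname{def}(P)\ge\epsilon_0N$ with a computable $\epsilon_0$. ∎

## Appendix B: Proof of Lemma 2

We use two known results.

- *FKN theorem* ([17]; see [19, Section 2.5]). There is an absolute constant $C_0$ with the following property. If $g:\{\pm1\}^k\to\{\pm1\}$ has Fourier weight at least $1-\zeta$ at degree one, then $g$ differs from some signed coordinate $\pm y_z$ on at most a fraction $C_0\zeta$ of inputs.
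- *Marton's inequality* [20]. A random $y\in\{\pm1\}^k$ can be coupled to a uniform vector at expected Hamming distance at most $\sqrt{k(k-H(y))(\ln2)/2}$.

Assume $N\ge1$. Call $z=(i,j)\in[N]\times[3]$ a *cell*, with value $y_z=S_{i,0}^j$ and weight $u_z=u^j$. Call $p=(i,t,j)$, with $t\ge1$, a *port* of kind $(t,j)$, with value $S_p=S_{i,t}^j$ and weight $u_p=u_t^j$. The cells and the ports have the same total weight.

First suppose that $y$ is uniform. By (1), we can write $\sum_i\Phi(S_i,S_i')=W\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the squares and $\Sigma_2$ the cross terms. Let $\Psi\ge0$ be the largest expectation of this sum over couplings of the given law with itself. Any coupling $(y,y')$ of uniform vectors extends to such a coupling: draw the two sets of port values independently from their conditional laws given $y$ and $y'$. Put $\eta=(y-y')/2$.

*Step 1: Rounding to permutations.* Attach each port $p$ to a cell $z(p)$, with a sign $\varsigma_p$, so as to minimize $\omega_p=\Pr(S_p\ne\varsigma_py_{z(p)})$. Define
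$$\omega=\sum_p\omega_p,\qquad b_z=u_z-\sum_{p:\,z(p)=z}u_p,\qquad \beta=\sum_z|b_z|.$$
The $b_z$ are integers with sum zero. Call $p$ *good* if $b_{z(p)}=0$. At most $(1+\max_ju^j)\beta$ ports are not good.

By the unique-sum property, a cell $(i',j)$ with $b_{(i',j)}=0$ has exactly one attached port of each kind $(t,j)$, and no others. So there are signed permutation matrices $P_t^j$ such that $(P_t^jy^j)_i=\varsigma_py_{z(p)}$ for every good port $p=(i,t,j)$. Here $y^j=(y_{(i,j)})_{i\in[N]}$. Write $A^{jk}=A^{jk}(P)$.

Changing one port value changes $\Sigma_1$ and $\Sigma_2$ by amounts bounded in terms of $m$ and $\gamma$. Replace each port value by its signed cell value in both copies, which makes $2\omega$ changes on average. In $\Sigma_2$, further replace the values of the ports that are not good by those prescribed by $P$. For every coupling, this gives
$$\Big|\mathbb E\Sigma_1-\sum_zb_z\,\mathbb E\eta_z^2\Big|\le C\omega, \tag{14}$$
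$$\Big|\mathbb E\Sigma_2-2\sum_{j<k}\mathbb E\,(\eta^j)^{\mathsf T}A^{jk}\eta^k\Big|\le C(\omega+\beta). \tag{15}$$
Here $C$ is a fixed integer, computable from $m$ and $\gamma$ and independent of $W$. Enlarge it so that $C\ge\frac{16}3(4C_0+\frac12)$, and set $W=10C^3$.

*Step 2: Ports are close to signed cells.* Let $f_p(y)=\mathbb E[S_p|y]$, and let $1-\zeta_p$ be its Fourier weight at degree one. Put $g_p=\operatorname{sgn}f_p$, with $\operatorname{sgn}0=1$. Since $\mathbb E|f_p|\ge\mathbb Ef_p^2\ge1-\zeta_p$, we have
$$\Pr(S_p\ne g_p(y))\le\zeta_p/2,\qquad \|g_p-f_p\|_2^2\le\zeta_p.$$
Also, $f_p$ is within $L^2$-distance $\sqrt{\zeta_p}$ of its degree-one part. Hence $g_p$ has weight at least $1-4\zeta_p$ at degree one. By the FKN theorem, $\omega_p\le(4C_0+\frac12)\zeta_p$.

Obtain $y'$ by negating each coordinate of $y$ independently with probability $3/4$. The correlation is $-1/2$, and $(-1/2)^k\ge-1/8$ for $k\ne1$. Therefore
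$$\mathbb E\,S_pS_p'=\mathbb E\,f_p(y)f_p(y')\ge-\tfrac12(1-\zeta_p)-\tfrac18\zeta_p,$$
and
$$\mathbb E\Sigma_1=\sum_pu_p\Big(\frac34-\frac{1-\mathbb ES_pS_p'}2\Big)\ge\frac3{16}\sum_p\zeta_p\ge\frac\omega C.$$
The $\eta_z$ are independent and centered, so the bilinear term in (15) vanishes. Thus
$$\Psi\ge W\omega/C-C(\omega+\beta). \tag{16}$$

*Step 3: Cells are nearly balanced.* Now obtain $y'$ by negating exactly the cells with $b_z>0$. Then $\sum_zb_z\eta_z^2=\beta/2$, and the $\eta_z$ are again independent and centered. Hence
$$\Psi\ge W(\beta/2-C\omega)-C(\omega+\beta). \tag{17}$$
Put $\alpha=(\Psi+C(\omega+\beta))/W$. Inequalities (16) and (17) give $\omega\le C\alpha$ and $\beta\le2C\omega+2\alpha$. Thus $\omega+\beta\le5C^2\alpha$, and the choice $W=10C^3$ yields
$$\omega+\beta\le\Psi. \tag{18}$$

*Step 4: Testing the equations.* Join cells $z=(i,j)$ and $z'=(i',k)$, with $j<k$, whenever $A^{jk}_{ii'}\ne0$. By Lemma 1, this graph has at least $\epsilon_0N$ edges. Its degrees are at most $2m$, so it has a matching with at least $\epsilon_0N/(4m)$ edges.

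On each edge of the matching, negate both cells if $y_zy_{z'}=\operatorname{sgn}A^{jk}_{ii'}$. Leave all other cells unchanged. This map is an involution of the cube, so $y'$ is uniform. Every $\eta_z$ is centered, different matching edges are independent, and on a matching edge
$$\mathbb E\,\eta_z\eta_{z'}=\tfrac12\operatorname{sgn}A^{jk}_{ii'}.$$
The bilinear term in (15) therefore equals the sum of $|A^{jk}_{ii'}|$ over the matching, and each summand is at least $1$. By (14), (15) and (18),
$$\Psi\ge\frac{\epsilon_0N}{4m}-W(\beta+C\omega)-C(\omega+\beta)\ge\frac{\epsilon_0N}{4m}-2CW\Psi .$$
Thus $\Psi\ge c_0N$, where $c_0=\epsilon_0/\big(4m(1+2CW)\big)$.

*Step 5: General laws.* Let $h=3N-H(y)$. By Marton's inequality, we can replace $y$ by a uniform vector while changing at most $\sqrt{2Nh}$ states on average. Apply Steps 1–4 to the modified law. Then pass each copy back through the conditional law of the original sequence given the modified one. This couples the original law with itself, and
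$$\mathbb E\sum_i\Phi(S_i,S_i')\ge c_0N-4\|\Phi\|_\infty\sqrt{2Nh}\ge\frac{c_0}2N-\frac{16\|\Phi\|_\infty^2}{c_0}\,h .$$
Take $c=c_0/2$ and $C_*=16\|\Phi\|_\infty^2/c_0$. ∎
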